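# Variance-Reduced Fletcher–Reeves Needs Its Restart: A Power Law and a Divergence Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic conjugate gradient algorithm with variance reduction (CGVR) does two things every $m$ steps: it refreshes the full gradient and it restarts the search direction. We ask what happens to its Fletcher–Reeves version if the gradient is refreshed but the direction is kept. With exact line search on the variance-reduced minibatch model, we prove that linear convergence is lost almost surely, on every nondegenerate smooth strongly convex finite sum and for every sufficiently large batch size $b$. The error after $k$ epochs follows a power law. Its exponent is approximately $1-b/((m+1)V)$, where $V$ is the relative variance of the sample curvatures. We bound the exponent on both sides in every dimension and determine it exactly in the plane. On quadratics the same law gives divergence when $m+1$ exceeds about $b/V$.

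## I. Introduction

Training a model on $n$ examples usually means solving

$$\min_{w\in\mathbb R^d} f(w)=\frac1n\sum_{i=1}^n f_i(w).$$

The SVRG method of Johnson and Zhang [2] corrects minibatch gradients with a periodically recomputed full gradient and converges linearly on smooth strongly convex problems. Jin, Zhang, Huang and Geng [1] combined it with conjugate gradient (CG) directions to obtain CGVR. Kou and Yang [4] and Wang and Peng [5] developed relatives with other estimators. The linear rates in these works assume that the Fletcher–Reeves (FR) ratio [3] stays below a constant $\hat\beta<1$.

For deterministic FR, Al-Baali [7] proved global convergence. Powell [6] showed that the method can *jam*: a direction nearly orthogonal to the gradient tends to remain so. His example keeps a fixed bad angle and still converges linearly. Das Gupta et al. [8] gave a nonasymptotic upper bound and computed worst cases over a few steps. These results do not say whether minibatch noise breaks a jam or creates one.

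Two biases of subsampled curvature are also known. Dereziński and Mahoney [9] studied the bias of an inverted Hessian estimate. Tatzel et al. [10] studied the bias from choosing a direction and measuring its curvature on the same minibatch.

In this work we ask whether CGVR needs its restart. One might expect that it does not, because variance reduction makes the noise vanish at the solution and noiseless CG solves a quadratic in $d$ steps. We show that inversion bias, however small, accumulates in the FR direction, and that refreshing the gradient does not remove it.

Our **contributions** are the following.

(1) We identify a quantity that noiseless FR conserves on quadratics and that grows linearly under minibatch line search.

(2) We prove that without scheduled restarts the FR ratio tends to $1$ and the error follows a power law with explicit exponent bounds. This holds almost surely on every nondegenerate problem, even if a full gradient is computed at every step. We know of no earlier result of this kind for stochastic CG.

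(3) We obtain the exact exponent for $d=2$, and a threshold between convergence and divergence on quadratics.

Section II recalls SVRG and CGVR. Section III states the algorithm and proves the results. Section IV evaluates the exponent in examples, and Section V concludes.

## II. SVRG and CGVR Algorithms

### A. SVRG Algorithm

A minibatch $S$ consists of $b$ independent uniform indices, and $f_S$ is the average of the corresponding $f_i$. Epoch $k$ has a snapshot $w_k$, the full gradient $u_k=\nabla f(w_k)$, and the estimator

$$G_S(x)=\nabla f_S(x)-\nabla f_S(w_k)+u_k .$$

### B. CGVR Algorithm

CGVR uses $G_S$ in place of the gradient in nonlinear CG, with one minibatch for both the line search and the new gradient. The implementation in [1] searches on $f_S$, whereas its analysis requires

$$|g_{t+1}^Tp_t|\le -c_2\,g_t^Tp_t .$$

A search on the uncorrected $f_S$ can fail even for SVRG [11]. We therefore follow the analysis and use the exact condition $g_{t+1}^Tp_t=0$, which meets the requirement for every $c_2\ge0$. Line searches on a corrected minibatch model also appear in [12].

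## III. CGVR without Restart

### A. Framework of the Algorithm

**Algorithm 1.** Given $w_0$, $m$, $b$ and a tolerance $\tau\in(0,1)$, set $g_0=\nabla f(w_0)$ and $p_0=-g_0$. For $k=0,1,\dots$:

1. Set $x_0=w_k$ and $u_k=\nabla f(w_k)$. Stop if $u_k=0$.
2. For $t=0,\dots,m-1$:
   - Draw $S_t$ and find $\alpha_t\in\mathbb R$ with $G_{S_t}(x_t+\alpha_tp_t)^Tp_t=0$.
   - Set $x_{t+1}=x_t+\alpha_tp_t$ and $g_{t+1}=G_{S_t}(x_{t+1})$.
   - *Safeguard.* If $\|g_{t+1}\|\le\tau\|u_k\|$, begin the next epoch at once, with $w_{k+1}=x_{t+1}$, $g_0=\nabla f(w_{k+1})$ and $p_0=-g_0$.
   - Set $\beta_{t+1}=\|g_{t+1}\|^2/\|g_t\|^2$ and $p_{t+1}=-g_{t+1}+\beta_{t+1}p_t$.
3. Set $w_{k+1}=x_m$ and $g_0=g_m$. Under **Option R** set $p_0=-g_m$. Under **Option C** set $p_0=p_m$.

Option R is the restart of [1]. Option C, which continues the direction, is our subject. The safeguard prevents division by a vanishing gradient, and $\tau$ may be arbitrarily small. If the run stops, we keep $w_k$ constant afterwards.

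As in the classical analysis of FR [7], we normalize the direction by $v_t=p_t/\|g_t\|^2$. Then

$$g_t^Tv_t=-1,\quad g_{t+1}^Tv_t=0,\quad v_{t+1}=v_t-\frac{g_{t+1}}{\|g_{t+1}\|^2},\quad \|v_{t+1}\|^2=\|v_t\|^2+\frac1{\|g_{t+1}\|^2}.\tag{1}$$

### B. Convergence Analysis

Let $d\ge2$, let $w_*$ be the minimizer, and put $\delta_f(x)=f(x)-f(w_*)$. Write $H_i$, $H_S$ and $H$ for the Hessians of $f_i$, $f_S$ and $f$ at $w_*$.

**Assumption 1.** Each $f_i$ is $C^2$, with $0\prec\lambda I\preceq\nabla^2f_i\preceq\Lambda I$. We put $\kappa=\Lambda/\lambda$.

**Assumption 2.** There is $r>0$ such that $\max_i s^T(H_i-H)s'\ge r\Lambda$ for all unit vectors $s,s'$.

Assumption 1 is the smoothness assumption of [1]. By compactness, Assumption 2 holds whenever the matrices $H_i-H$ span the symmetric matrices.

For a unit vector $e$, define

$$h(e)=e^THe,\quad R_S(e)=\frac{h(e)}{e^TH_Se},\quad \nu(e)=\mathbb E R_S(e)-1,\quad \psi(e)=\frac{\nu\,[2+(m-1)(1-\nu)]}{1+\nu}.$$

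Thus $\nu$ is the mean relative overshoot of the line search. It is positive by Jensen's inequality and Assumption 2. Let $\psi_-$ and $\psi_+$ be the minimum and maximum of $\psi$ on the unit sphere.

In the lemmas and proofs we normalize $w_*=0$, $f(0)=0$ and $\Lambda=1$. We write $\hat v=v/\|v\|$. Let $y=y(x,v)$ minimize $f$ on the line $x+\mathbb Rv$, so that $\|y\|\le\sqrt\kappa\|x\|$. The central quantity is

$$J(x,v)=2f(y)\|v\|^2+y^Tv .$$

It does not change when $x$ moves along the line.

**Lemma 1.** *Suppose $\|\nabla^2f-H\|\le\epsilon$ on the ball of radius $\sqrt\kappa\|x\|$ about $0$. Let $B=v^T\nabla f(x)$. Then, with constants depending only on $\kappa$,*

$$y^Tv=x^Tv-\frac{B}{h(\hat v)}+O(\epsilon|B|),\tag{2}$$

$$J(x,v)=2f(x)\|v\|^2+x^Tv-\frac{B(B+1)}{h(\hat v)}+O(\epsilon(1+B^2)).\tag{3}$$

*If $0\ne g\perp v$, $v'=v-g/\|g\|^2$ and $B'=v'^T\nabla f(x)$, then*

$$J(x,v')-J(x,v)=\frac{2f(x)-x^Tg}{\|g\|^2}+\frac{B(B+1)}{h(\hat v)}-\frac{B'(B'+1)}{h(\hat v')}+O(\epsilon(1+B^2+B'^2)).\tag{4}$$

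*Proof.* Write $x=y+a\hat v$. Then $B=\|v\|ah_1$ and $f(x)-f(y)=a^2h_2/2$, where $h_1,h_2\in[\lambda,1]$ are within $\epsilon$ of $h(\hat v)$. This gives (2) and (3). Subtracting two instances of (3) gives (4). ∎

For noiseless FR on a quadratic we have $B=0$, $B'=-1$ and $x^Tg=2f(x)$, so $J$ is conserved. Ordinary CG has $J=0$, a relation that underlies the error formulas of Hestenes and Stiefel [13, Section 6].

At the start of epoch $k$, put

$$\omega_k=\|v_0\|,\quad e_k=\hat v_0,\quad h_k=h(e_k),\quad N_k=\omega_k\|w_k\|,\quad A_k=-v_0^Tu_k,$$

$$J_k=J(w_k,v_0),\quad Z_k=y(w_k,v_0)^Tv_0,\quad q_k=w_k^Tu_k/\|u_k\|^2\in[\lambda,\kappa].$$

Without noise, the slope $A_k$ would equal $1$. The definitions give

$$|A_k|\le N_k,\qquad |Z_k|\le\sqrt\kappa N_k,\qquad -\kappa/4\le J_k\le2N_k^2+\kappa .\tag{5}$$

From (3) with $\epsilon=1$, and from $2f(w_k)\omega_k^2\ge\lambda N_k^2$, we get

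$$|J_k-2f(w_k)\omega_k^2|\le N_k+C(1+A_k^2),\qquad N_k^2\le C(1+|J_k|+A_k^2).\tag{6}$$

The next two lemmas describe one epoch. Their constants depend on $\kappa$, $m$ and $\tau$. In their proofs we drop the index $k$ and write $z=w_k$.

**Lemma 2.** *For every executed step $t\ge1$,*

$$\|g_t-u_k\|\le\|x_t-w_k\|\le C\min\{1,(1+|A_k|)/N_k\}\,\|w_k\|.\tag{7}$$

*Until the safeguard fires, $\|v_t-v_0\|\le C/\|w_k\|$ and $\|\hat v_t-e_k\|\le C/N_k$.*

*Proof.* The map $G_S$ is $1$-Lipschitz and $\lambda$-strongly monotone, and $G_S(z)=u$. This gives the first inequality of (7), and also

$$\lambda\|x_{t+1}-x_t\|\le|\hat v_t^TG_{S_t}(x_t)|\le|\hat v_t^Tu|+\|x_t-z\|.$$

Until the safeguard fires, (1) gives $\|v_t-v_0\|\le m/(\tau\|u\|)$ and $\|v_t\|\ge\omega$. Hence $|\hat v_t^Tu|\le\min\{\|z\|,(|A|+m/\tau)/\omega\}$. Induction on $t$ proves (7). The remaining bounds follow from $\|u\|\ge\lambda\|z\|$. ∎

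Call epoch $k$ *jammed* if $1+|A_k|\le c_0N_k$. Here $c_0\le1$ is so small that, by (7), the safeguard cannot fire and $w_{k+1}\neq0$.

By (7), there is $C_0$ with $\sqrt\kappa\|x_t\|\le C_0\|w_k\|$ in every epoch. Put

$$\epsilon_k=\max_i\sup_{\|x\|\le C_0\|w_k\|}\|\nabla^2f_i(x)-H_i\|,\qquad \theta_k=(1+|A_k|)(N_k^{-1}+\epsilon_k).$$

We regard all $m$ minibatches of an epoch as drawn, even if some are not used. Write $R_{k,t}=R_{S_t}(e_k)$.

**Lemma 3.** *Use Option C, and suppose the safeguard does not fire in epoch $k$. If $N_k\ge1$, then*

$$A_{k+1}=1-(A_k+m-1)(R_{k,m-1}-1)+O(\theta_k),\tag{8}$$

$$J_{k+1}-J_k=\frac2{h_k}\sum_{t=0}^{m-1}(A_k+t)(R_{k,t}-1)+O((1+|A_k|)\theta_k),\tag{9}$$

$$Z_{k+1}-Z_k=m/h_k-mq_k+O(\theta_k).\tag{10}$$

*For every value of $N_k$, with a constant $C_1\ge1$,*

$$|A_{k+1}|\le\big(|R_{S_{m-1}}(\hat v_{m-1})-1|+C\epsilon_k\big)|A_k|+C_1.\tag{11}$$

*Proof.* Let $N\ge1$. For $j\ge1$ we have $\|g_j\|\ge\tau\lambda\|z\|$, so (7) gives $g_j^Tu/\|g_j\|^2=1+O(\theta)$. By (1),

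$$v_t^Tu=-(A+t)+O(\theta).$$

Each step has length $O((1+|A|)/\omega)$ and is parallel to a vector $e+O(1/N)$. Therefore $\omega(x_{t+1}-z)=\sigma_te+O(\theta)$ for a scalar $\sigma_t=O(1+|A|)$. Also $v_t=\omega(e+O(1/N))$. Expanding both gradients about $z$ gives

$$0=v_t^Tg_{t+1}=-(A+t)+\sigma_t\,e^TH_{S_t}e+O(\theta),$$

$$B_t:=v_t^T\nabla f(x_{t+1})=-(A+t)+\sigma_th+O(\theta).$$

Eliminating $\sigma_t$, we obtain $B_t=(A+t)(R_{k,t}-1)+O(\theta)$. By (1) and (7),

$$B_t':=v_{t+1}^T\nabla f(x_{t+1})=B_t-1+O(\theta).$$

Since $A_{k+1}=-B'_{m-1}$, this proves (8).

Apply (4) at $x=x_{t+1}$. Its first term is $O(\theta)$, by (7) and because $2f(x)-x^T\nabla f(x)=O(\epsilon\|x\|^2)$. Both curvatures in (4) equal $h+O(1/N)$. The increment of $J$ is therefore $2B_t/h+O((1+|A|)\theta)$, which gives (9). By (2), the increment of $y^Tv$ is

$$\frac{B_t-B_t'}{h}-\frac{x_{t+1}^Tg_{t+1}}{\|g_{t+1}\|^2}+O(\theta)=\frac1h-q+O(\theta),$$

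which gives (10).

For $N\ge1$, inequality (11) follows from (8), the bound $|A|\le N$, and $R_S(\hat v_{m-1})=R_S(e)+O(1/N)$. For $N<1$, Lemma 2 gives $|A_{k+1}|\le\|v_m\|\|x_m\|\le C$. ∎

The last lemma shows that some minibatch can always push the run toward a jam.

**Lemma 4.** *There are $b_0$, $\tau_0\in(0,1)$ and $c>0$, depending only on $\kappa$ and $r$, with the following properties for $b\ge b_0$. First,*

$$\big(\mathbb E|R_S(e)-1|^4\big)^{1/4}\le1/4\quad\text{for every unit vector }e.\tag{12}$$

*Second, suppose the $f_i$ are quadratic. Take any snapshot $z\ne0$, point $x$ and direction $v\neq0$, and put $y=y(x,v)$ and $D=\|y-z\|$. Then some minibatch $S$ produces a new point $x^+$, gradient estimate $g$ and direction $v^+=v-g/\|g\|^2$ such that*

$$|R_S(\hat v)-1|\le\tfrac12,\qquad \|x^+-y\|\le D,\qquad \min\{\|g\|,\|x^+\|\}\ge2\tau_0\|z\|,$$

$$J(x^+,v^+)-J(x,v)\ge cD^2/(\|y\|+D)^2 .$$

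*Proof.* Here $C$ depends only on $\kappa$. We have $|R_S(e)-1|\le\kappa|e^T(H_S-H)e|$, and the last factor has fourth moment $O(b^{-2})$. This gives (12).

Put $e=\hat v$ and $\omega=\|v\|$. If $D=0$, every minibatch gives the noiseless step, and (12) supplies one with $|R_S(e)-1|\le1/2$. Assume $D>0$. Write $x^+=y+ae$ and $g=Hy+\zeta$, where $\zeta\perp e$.

*Attainable steps.* Let $r_1=\lambda r/12$. Take a target $(a^*,\zeta^*)\in\mathbb R\times e^\perp$ with $|a^*|+\|\zeta^*\|\le r_1D$. Put $s=y+a^*e-z$ and $\xi=\zeta^*-a^*He$. Then $D/2\le\|s\|\le2D$ and $\|\xi\|\le(\lambda/6)r\|s\|$.

By Assumption 2, the convex hull of the vectors $(H_i-H)s$ contains the ball of radius $r\|s\|$. Mixing a suitable distribution with the uniform one gives a distribution $\pi$ on the indices whose mean Hessian satisfies

$$(H_\pi-H)s=\xi,\qquad\|H_\pi-H\|\le\lambda/6 .$$

We now use Maurey's sampling argument [14]. For $b$ indices drawn from $\pi$, the expectation of $\|(H_S-H_\pi)\hat s\|^2+\|(H_S-H_\pi)e\|^2$ is at most $2/b$. Fix an $S$ that attains this bound. For large $b$ it satisfies $|R_S(e)-1|\le1/2$, and

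$$G_S(y+a^*e)=Hy+\zeta^*+O(D/\sqrt b).$$

Since $Hy+\zeta^*\perp e$, strong monotonicity gives

$$|a-a^*|+\|\zeta-\zeta^*\|\le\varepsilon D,\qquad\varepsilon=C/\sqrt b .$$

*The gain.* Put $\eta=\zeta^Tg/\|g\|^2$, $h^+=h(\hat v^+)$ and $\gamma=e^THv^+$. By (3), the increment of $J$ is $\Phi(a,\zeta)=\Phi_0+\Phi_1a+\Phi_2a^2$, where

$$\Phi_0=\frac{\eta(1-\eta)}{h^+}-\frac{y^T\zeta}{\|g\|^2},\qquad\Phi_1=\omega+(1-2\eta)\frac{\gamma}{h^+},\qquad\Phi_2=\|v^+\|^2\min_{\mu\in\mathbb R}(e-\mu v^+)^TH(e-\mu v^+).$$

The component of $e$ orthogonal to $v^+$ has length $1/(\|g\|\|v^+\|)$. Hence $|\gamma/h^+-\omega|\le\kappa/\|g\|$, and

$$\Phi_2\ge\lambda/\|g\|^2,\qquad\Phi_1\ge2(1-\eta)\omega-\kappa|1-2\eta|/\|g\| .\tag{13}$$

We choose a small $\delta$, then a small $\sigma$, and finally $b_0$ such that $\varepsilon\le\min\{\delta/2,\sigma^2\}$.

*Case 1: $\|y\|\le\delta D$.* Take $a^*=r_1D/2$. Take $\zeta^*$ of length $\delta D$ in the direction of $Hy$, or in any direction orthogonal to $e$ if $y=0$. Then

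$$\delta D/2\le\|g\|\le3\delta D,\qquad|\eta|\le3,\qquad1-\eta=(Hy)^Tg/\|g\|^2\ge0,\qquad|\Phi_0|\le C.$$

The ratio $\rho=a/\|g\|$ is at least $r_1/(12\delta)$. By (13), $\Phi\ge\lambda\rho^2-C\rho-C\ge1$ for small $\delta$. Also $\|x^+\|\ge\delta D$ and $\|z\|\le2D$.

*Case 2: $\|y\|>\delta D$.* Rescaling all points by a factor and $v$ by its inverse preserves $J$. So assume $\|y\|=1$, which gives $D<1/\delta$ and $\|z\|\le1+1/\delta$. Our targets have size $O(\sigma D)$. For small $\sigma$ they give $\lambda/2\le\|g\|\le2$, $|\eta|\le1/4$ and $\|x^+\|\ge1/2$.

If $\omega\ge3\kappa^2$, then $\Phi_1\ge1$ by (13). The target $(\sigma D,0)$ gives $\Phi\ge a-C\|\zeta\|\ge\sigma D/2$.

If $\omega<3\kappa^2$, the derivatives of $\Phi$ up to order three are bounded by $C$ in this range. Moreover $\Phi(0,0)=0$ and $\partial_a^2\Phi(0,0)\ge2\lambda$. Take the target

$$\pm\sigma D\,(1,0)+\sigma^2D\,\frac{\nabla\Phi(0,0)}{\|\nabla\Phi(0,0)\|},$$

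with the sign of $\partial_a\Phi(0,0)$, omitting the second term if the gradient vanishes. Since $\varepsilon\le\sigma^2$, the linear Taylor term at the attained $(a,\zeta)$ is nonnegative. Thus

$$\Phi\ge\lambda\sigma^2D^2-C\sigma^3D^2(1+D)\ge\lambda\sigma^2D^2/2 .$$

In every case $|a|\le D$, and the remaining claims hold for suitable $c$ and $\tau_0$. ∎

We now state two theorems. The first is a baseline, proved by a standard descent argument. The second is the main result.

**Theorem 1.** *Let Assumption 1 hold and let $b\ge8\kappa^3m^2$. Under Option C, $w_k\to w_*$ almost surely. Under Option R, for $k\ge1$,*

$$\mathbb E\,\delta_f(w_{k+1})\le\Big(1+\frac1{36\kappa^2m}\Big)^{-1}\mathbb E\,\delta_f(w_{k-1}).$$

*Proof.* Let $y_t=y(x_t,v_t)$. Let $P_k$ and $Q_k$ be the expectations of $\sum_t\|x_t-y_t\|^2$ and $\sum_t\|x_{t+1}-y_t\|^2$. The sums run over the executed steps of epoch $k$, and we condition on the history $\mathcal F_k$ before that epoch.

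We have $\lambda\|x_{t+1}-y_t\|\le|\hat v_t^TG_{S_t}(y_t)|$. Given the past, $\hat v_t^TG_{S_t}(y_t)$ has mean zero and variance at most $\|y_t-w_k\|^2/b$. By Cauchy–Schwarz, $Q_k\le2\kappa^2m^2(P_k+Q_k)/b$, so $Q_k\le\lambda P_k/3$. Hence

$$\mathbb E[f(w_{k+1})\mid\mathcal F_k]\le f(w_k)-\tfrac\lambda2P_k+\tfrac12Q_k\le f(w_k)-\tfrac\lambda3P_k.\tag{14}$$

Almost surely, then, $f(w_k)$ converges and the step lengths are square summable.

Under Option C, suppose the limit is positive. Since $\|g_t-u_k\|\to0$, the safeguard fires finitely often and $\|g_t\|$ is bounded below. By (1), $\|v_t\|^2$ grows at most linearly in the total number of steps, and $\|g_{t+1}-g_t\|\ge1/\|v_t\|$. These differences are therefore not square summable. But each is at most a constant times the path length of the current and previous epochs, a contradiction.

Under Option R, $\|g_0-u_k\|\le\|w_k-w_{k-1}\|$ and

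$$\|x_0-y_0\|\ge|\hat g_0^Tu_k|\ge\|u_k\|-2\|g_0-u_k\|.$$

Thus $2\lambda\mathbb Ef(w_k)\le\mathbb E\|u_k\|^2\le24m\,\mathbb E(P_{k-1}+P_k)$. Apply (14) twice and use $\mathbb Ef(w_k)\ge\mathbb Ef(w_{k+1})$. ∎

**Theorem 2.** *Let Assumptions 1 and 2 hold. Run Option C from any $w_0$, with any $m\ge1$, $b\ge b_0(\kappa,r)$ and $0<\tau\le\tau_0(\kappa,r)$. Let $\mathcal A$ be the event that the run never stops and $w_k\to w_*$. If the $f_i$ are quadratic, let $\mathcal A$ be just the event that the run never stops. Then $\psi_->0$, and almost surely on $\mathcal A$:*

*(a) The safeguard fires finitely often, the FR coefficients tend to $1$, and the step sizes $\alpha_t$ tend to $0$. The cosine of the angle between $p_t$ and $-g_t$ has exact order $k^{-1/2}$.*

*(b) The error satisfies*

$$1-\frac1{\psi_-}\le\liminf_{k\to\infty}\frac{\log\delta_f(w_k)}{\log k}\le\limsup_{k\to\infty}\frac{\log\delta_f(w_k)}{\log k}\le1-\frac1{\psi_+}.$$

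*(c) If $d=2$, then $\delta_f(w_k)=k^{1-1/\bar\psi+o(1)}$, where, with $e=(\cos\varphi,\sin\varphi)$,*

$$\bar\psi=\int_0^{2\pi}\psi(e)h(e)^{-3/2}d\varphi\Big/\int_0^{2\pi}h(e)^{-3/2}d\varphi .$$

*For quadratic $f_i$ and $w_0\ne w_*$, with positive probability the run never stops and the safeguard never fires. So (a)–(c) also hold with positive probability when the safeguard is removed.*

In particular, a run that does not land exactly on $w_*$ almost surely fails to converge linearly. The threshold $b_0$ does not depend on $n$, $d$ or $m$.

*Proof.* Constants may now depend on the problem and on $b,m,\tau$. By (12), $0<\nu\le1/4$. Hence $\psi_->0$ and $\mu:=\min_e m\psi(e)/h(e)>0$.

Call epoch $k$ *local* if $w_k\ne0$ and $\epsilon_k\le\epsilon_*$, where $\epsilon_*>0$ is chosen below. On $\mathcal A$, all late epochs are local. Given a starting epoch $T$, let $T^*\le\infty$ be the first nonlocal epoch from $T$ on. Set $A_k=0$ once the run has stopped.

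*Step 1: the slope has bounded moments.* If the safeguard fires, then $|A_{k+1}|\le1$. For small $\epsilon_*$, (11) and (12) therefore give, in every local epoch,

$$\mathbb E[A_{k+1}^4\mid\mathcal F_k]^{1/4}\le|A_k|/2+C_1 .\tag{15}$$

It follows that $\mathbb E[A_k^4\mathbf 1_{k\le T^*}\mid\mathcal F_T]\le\max\{|A_T|,2C_1\}^4$ for all $k\ge T$. While $|A_k|>4C_1$, its conditional mean contracts by the factor $3/4$. So, almost surely on $\{T^*=\infty\}$, we have $|A_k|\le4C_1$ infinitely often.

Let $Y_k=A_{k+1}^2-\mathbb E[A_{k+1}^2\mid\mathcal F_k]$. By (15), $A_{k+1}^2\le A_k^2/2+2C_1^2+Y_k$. Summing gives, for $T+K\le T^*$,

$$\sum_{k=T}^{T+K}A_k^2\le2A_T^2+4C_1^2K+2\sum_{k=T}^{T+K-1}Y_k .\tag{16}$$

*Step 2: the drift of $J$.* The mean of the leading term in (9) depends on $A_k$. We remove this dependence with a corrector, as in the Poisson-equation method [15]. Put

$$\chi=\frac{2m\nu}{h(1+\nu)},\qquad U_k=J_k+\chi(e_k)A_k .$$

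For every real $A$,

$$\frac{2\nu}h\sum_{t=0}^{m-1}(A+t)+\chi\,[1-\nu(A+m-1)-A]=\frac{m\psi}h .$$

The function $\chi$ is Lipschitz. In a jammed epoch, (8) and (9) therefore give

$$U_{k+1}-U_k=\frac{m\psi(e_k)}{h_k}+X_k+O\big((1+A_k^2)(N_k^{-1}+\epsilon_k)\big),\tag{17}$$

where, with $\nu$ and $\chi$ evaluated at $e_k$,

$$X_k=\frac2{h_k}\sum_{t=0}^{m-1}(A_k+t)(R_{k,t}-1-\nu)-\chi\,(A_k+m-1)(R_{k,m-1}-1-\nu).$$

Use this formula for all $T\le k<T^*$, and set $X_k=Y_k=0$ for $k\ge T^*$. By Step 1, both are martingale differences with bounded second moments.

*Step 3: a deep jam persists.* Suppose $|A_T|\le4C_1$ and $J_T\ge M$. For a martingale $L_K$ with $L_0=0$ and positive nondecreasing $a_K$, Chow's inequality [16] states that

$$\mathbb P\Big(\sup_K|L_K|/a_K\ge1\Big)\le\sum_K\mathbb E(L_K-L_{K-1})^2/a_K^2 .$$

Apply it to the sums of $X_k$ and $Y_k$, and apply Markov's inequality to $A_k^4$. With conditional probability at least $1-C/(\delta^2M)$, for all $K$ with $T+K\le T^*$,

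$$\max\Big\{\Big|\sum_{k=T}^{T+K-1}X_k\Big|,\ \Big|\sum_{k=T}^{T+K-1}Y_k\Big|,\ A_{T+K}^2\Big\}\le\delta(M+K).$$

On this event we show by induction that $J_{T+K}\ge(M+\mu K)/2$ for these $K$. Suppose the bound holds for all $j<K$. By (5), $N_{T+j}^2\ge c(M+j)$, so

$$(1+|A_{T+j}|)/N_{T+j}\le C(M^{-1/2}+\sqrt\delta).$$

These epochs are therefore jammed when $\delta$ is small and $M$ is large. Summing (17) and using (16) gives

$$J_{T+K}\ge M+\mu K-C(\delta+M^{-1/2}+\epsilon_*)(M+K).$$

Choose $\delta$ and $\epsilon_*$ small and then $M$ large. This closes the induction and makes the probability at least $1/2$. The same $M$ works if $\epsilon_*$ is later decreased.

*Step 4: a deep jam can be reached.* Consider a local epoch with $|A_k|\le4C_1$ and $J_k<M$, and write $z=w_k$. By (6) and Lemma 2, its directions satisfy $\|v_t\|\le C_M/\|z\|$. At each step, prescribe the minibatch that Lemma 4 gives for the quadratics $x^TH_ix/2$ at the current state.

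The actual $G_S$ differs from its quadratic counterpart by $O(\epsilon_*\|z\|)$. By strong monotonicity, so do the new point and gradient. The new direction has norm at least $1/\|g\|\ge c/\|z\|$, so (3) shows that the increment of $J$ differs by at most $C_M\epsilon_*$. For small $\epsilon_*$, the safeguard does not fire and $w_{k+1}\ne0$. By (11), $|A_{k+1}|\le\frac34|A_k|+C_1\le4C_1$, so the prescription can be continued.

Consider two consecutive prescribed steps, possibly in different epochs. Let $D,D^+$ be their distances from Lemma 4, let $g,g^+$ be the gradients they produce, and let $v$ be the direction of the second step. The second snapshot is either $z$ or the point produced by the first step. By (1), (7) and Lemma 4,

$$\|z\|/C_M\le1/\|v\|\le\|g^+-g\|\le4(D+D^+)+C\epsilon_*\|z\| .$$

For small $\epsilon_*$, at least one of $D,D^+$ is thus at least $c_M\|z\|$. Decreasing $\epsilon_*$ once more, the two steps together raise $J$ by a fixed positive amount.

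Since $J\ge-\kappa/4$, there is a fixed $\ell$ such that within $\ell$ prescribed epochs we reach either a nonlocal epoch or the hypothesis of Step 3. The prescribed minibatches are drawn with probability at least $n^{-bm\ell}$.

*Step 5: the jam occurs almost surely.* Let $\mathcal B$ be the event that all late epochs are jammed and $\liminf J_k/k>0$. Let $\Omega_T$ be the event that all epochs from $T$ on are local but $\mathcal B$ fails. Whenever $k\ge T$ and $|A_k|\le4C_1$, Steps 3 and 4 give

$$\mathbb P(\Omega_T\mid\mathcal F_k)\le1-\tfrac12n^{-bm\ell}.$$

On $\Omega_T$ this happens infinitely often, by Step 1. Lévy's zero–one law says that the left side tends to $1$ almost surely on $\Omega_T$. Hence $\mathbb P(\Omega_T)=0$ for every $T$, and $\mathcal B$ holds almost surely on $\mathcal A$.

For quadratics, $\epsilon_k=0$ and $A_0=1$. Neither prescribed nor jammed epochs fire the safeguard or end at $0$. Steps 3 and 4 with $T=0$ therefore prove the last assertion of the theorem.

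*Step 6: the exponent.* Work on $\mathcal A\cap\mathcal B$. The martingale strong law makes the partial sums of $X_k$ and $Y_k$ equal to $o(K)$. Borel–Cantelli gives $A_k^2=o(k)$, and (16) gives $\sum_{k<K}A_k^2=O(K)$.

Since $N_k^{-1}+\epsilon_k\to0$, the errors in (10) and (17) sum to $o(K)$. Therefore

$$J_K=\sum_{k<K}\frac{m\psi(e_k)}{h_k}+o(K).\tag{18}$$

By (5) and (6), $N_K\asymp\sqrt K$ and $2f(w_K)\omega_K^2\sim J_K$.

By (7), all gradients $g_t$ in epoch $k$ equal $u_k+o(\|u_k\|)$, and so does $u_{k+1}$. The cosine in (a) is $1/(\|g_t\|\|v_t\|)\asymp1/N_k$, and $|\alpha_t|\le C(1+|A_k|)/N_k^2$. This proves (a).

Next, $Z_K=O(\sqrt K)$ by (5), so summing (10) gives

$$\Gamma_K:=\sum_{k<K}mq_k=\sum_{k<K}\frac m{h_k}+o(K).$$

Thus $J_K\sim\bar\psi_K\Gamma_K$, where $\bar\psi_K\in[\psi_-,\psi_+]$ is the average of $\psi(e_k)$ over $k<K$ with weights $1/h_k$. Using (1) and $w_k^Tu_k\sim2f(w_k)$, we obtain

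$$\log\frac{\omega_{k+1}^2}{\omega_k^2}\sim\frac m{\omega_k^2\|u_k\|^2}\sim\frac{mq_k}{J_k}\sim\frac1{\bar\psi_k}\cdot\frac{\Gamma_{k+1}-\Gamma_k}{\Gamma_k}.\tag{19}$$

The last fractions sum to $\log K+O(1)$, while $\log f(w_K)=\log K-\log\omega_K^2+O(1)$. This proves (b).

Finally, let $d=2$. The vector $\hat u_k$ is asymptotically orthogonal to $e_k$, and both change by $o(1)$ per epoch. By (1), $e_k$ eventually turns in a fixed sense, through an angle $\Delta\varphi_k\sim m/(\omega_k\|u_k\|)$ per epoch. In the plane,

$$2f(w_k)\sim u_k^TH^{-1}u_k\sim\|u_k\|^2h_k/\det H,$$

and hence

$$m/h_k\sim\sqrt{J_k\det H}\;h_k^{-3/2}\,\Delta\varphi_k .$$

A full turn takes $O(\sqrt k)$ epochs. By (18), $J_k$ changes by a factor $1+o(1)$ during it. The weighted average of $\psi$ over a turn is therefore asymptotic to a ratio of Riemann sums with limit $\bar\psi$. So $\bar\psi_K\to\bar\psi$, and (19) proves (c). ∎

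## IV. Examples

This section evaluates Theorem 2 analytically. We ran no experiments.

### A. Batch Size and Epoch Length

Let $V(e)=\mathrm{Var}_i(e^TH_ie)/h(e)^2$. Expanding $R_S$ gives $\nu=V/b+O(b^{-2})$. For a fixed problem, uniformly in $m$ and $e$,

$$\psi(e)=\frac{(m+1)V(e)}b\,\big(1+O(1/b)\big).$$

The exponent is therefore governed by $b/(m+1)$ and the variability of the curvature.

For a quadratic, a nonstopping run almost surely converges if $\psi_+<1$ and diverges to infinity if $\psi_->1$. In the plane, the threshold is exactly $\bar\psi=1$. For a nonquadratic problem with $\psi_->1$, a nonstopping run almost surely does not converge to $w_*$. For each $b\ge b_0$, the condition $\psi_->1$ holds for all large $m$.

### B. Ridge Regression

Let $f_i(w)=(a_i^Tw-c_i)^2+\gamma\|w\|^2$ with $\gamma>0$. Assumption 2 holds almost surely if $n>d(d+1)/2$ and the $a_i$ are drawn independently from a density. A constant intercept feature violates it.

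For an explicit case, take $\gamma=1/2$, $n\ge3$ and $a_i=(\cos(\pi i/n),\sin(\pi i/n))$. Then $\lambda=1$, $\Lambda=3$ and $H=2I$. For unit vectors at angles $\varphi$ and $\varphi'$,

$$s^T(H_i-H)s'=\cos(2\pi i/n-\varphi-\varphi').$$

Hence $r=1/6$ is admissible for every $n$, and $V\equiv1/8$.

One exact steepest descent step solves this problem. Option R converges linearly once $b\ge216m^2$. Under Option C with $b\ge b_0$, almost every nonstopping run satisfies

$$\lim_{k\to\infty}\frac{\log\delta_f(w_k)}{\log k}=1-\frac{8b}{m+1}\big(1+O(1/b)\big).$$

## V. Conclusions

The two resets in CGVR do different jobs. The full gradient controls the variance, while the restart discards the line-search overshoot stored in the FR direction. Without the restart, the FR coefficient tends to $1$ and the error follows a power law. A larger batch improves the exponent but does not restore a linear rate. This does not contradict the theorem of [1], which concerns the restarted method and assumes $\beta_t\le\hat\beta<1$.

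Our results have four limits. They concern FR with exact search on the corrected minibatch model and sampling with replacement. The probability-one statement uses an arbitrarily small safeguard. We give no numerical value of $b_0$ and no useful bound on when the jam begins. For $d\ge3$ we bound the exponent on both sides but do not prove that it has a limit.
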